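# Largest local signal of correlations in complex open quantum systems: From unitary averages to the extremes of a single time evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly initial system-environment correlations can show up in an open system of fixed dimension under one time-independent Hamiltonian. On average over the unitary group, this signal is known to vanish as the total dimension $d$ grows. We prove that its supremum over time does not. For Haar-distributed eigenvectors and a nonresonant spectrum, with high probability, the reduced trace-norm distance of two states reaches a constant fraction of their total Hilbert-Schmidt distance. This holds simultaneously for all pairs with the same environmental marginal, and the constant is independent of the environment. No Hamiltonian can guarantee more, up to a constant factor. For bounded Hamiltonians such a guarantee requires a time exponential in $d$, which also suffices for Poissonian and GUE spectra. For a qubit we find the exact constant, provided the pair is fixed, has equal system marginals, and differs by an operator whose operator norm is much smaller than its Hilbert-Schmidt norm. It is the magnitude of the ground-state energy per spin of an XY spin glass, and lies between $\pi/2$ and $\sqrt\pi$.

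## I. Introduction

Correlations between an open system and its environment can be detected without access to the environment [1,2]. One compares the total state $\rho$ with a reference state $\rho'$ obtained by a local operation, and monitors

$$
\Delta_t=\mathrm{Tr}_E\{U_tMU_t^\dagger\},\qquad M=\rho-\rho',\qquad U_t=e^{-iHt}.
$$

Gessner and Breuer [2,3] estimated this signal for complex systems by replacing $U_t$ with a Haar-random unitary. For dimensions $d_S$, $d_E$ and $d=d_Sd_E$ they found

$$
\big\langle\|\Delta\|_2^2\big\rangle=\frac{d_E(d_S^2-1)}{d^2-1}\,\|M\|_2^2 . \tag{1}
$$

Reference [3] extends this to Hamiltonians with random eigenvectors and regular or chaotic spectra. It concludes that initial correlations lose their influence as $d_E\to\infty$. The Hilbert-Schmidt norm was chosen there because it makes the averages computable, and its use as a correlation measure has been criticized [4,5].

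In this paper we ask how much can be gained over Eq. (1) if the Hamiltonian is fixed and the observer chooses the time of the measurement. We show that the entire dependence on $d_E$ can be removed, for all initial states at once, and that this is optimal. Although we measure the signal in the trace norm, the Hilbert-Schmidt norm of $M$ turns out to govern it.

Several earlier results bear on this question. Sargolzahi [6] showed that every correlated state is detected by some unitary adapted to it, and that particular Hamiltonians miss some correlations forever. Merkel *et al.* [7] determined how many parameters of a state are fixed by the time series of an observable under one random unitary. Upper bounds on the frequency of large temporal fluctuations were proved in Ref. [8]. Deutsch, Šafránek and Aguirre [9] studied the largest weight of a pure state in a small subspace by maximizing over phases. Cao and Kurchan [10] related rare fluctuations of expectation values to an XY spin glass, using scaling arguments and numerics. The Hilbert-Schmidt distance is also known to control random many-outcome measurements on the *total* system [11]. To our knowledge, neither a dimension-independent local guarantee for a single Hamiltonian nor the exact size of the largest signal has been obtained before.

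Section II contains three general results: the lower bound, its converse, and the exact constant for a qubit. We apply them to correlation measures in Sec. III and to the purity in Sec. IV. The longer estimates are proved in the appendices.

## II. The largest local signal in an open quantum system

We fix $d_S\ge2$. The symbols $c,C$ denote positive constants which depend only on $d_S$ and may change from line to line. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert-Schmidt and operator norms, and $\langle\cdot\rangle$ for averages. For Hermitian $M$, the largest signal up to time $T\le\infty$ is

$$
\mathcal S_T(M)=\sup_{0\le t\le T}\|\Delta_t\|_1 .
$$

As in Ref. [3], we write $H=W\,\mathrm{diag}(E_1,\dots,E_d)\,W^\dagger$. Matrix elements refer to the eigenbasis of $H$. For $z\in\mathbb C^d$ let $U_z=W\,\mathrm{diag}(z)\,W^\dagger$. The evolution then follows the curve $z_j(t)=e^{-iE_jt}$ on the torus $\mathbb T^d=\{z:|z_j|=1\}$. The spectrum enters through the gaps

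$$
g_p=\min\Big\{\Big|\sum_jn_jE_j\Big|:\ n\in\mathbb Z^d\setminus\{0\},\ \sum_jn_j=0,\ \sum_j|n_j|\le4p\Big\}.
$$

We call the spectrum *nonresonant* if $g_p>0$ for all $p$. In that case, by Kronecker's theorem, the curve is dense in $\mathbb T^d$ up to a global phase.

### A. A lower bound for all states at once

#### 1. The general result

A trace-preserving operation on the system leaves the environmental marginal unchanged. We therefore consider operators with $\mathrm{Tr}_SM=0$.

**Theorem 1.** *Let $W$ be Haar distributed. With probability at least $1-Ce^{-cd}$ the following holds. For every spectrum, every $p\in\{1,\dots,d\}$ with $g_p>0$, every $T\ge4\pi/g_p$, and every Hermitian $M$ with $\mathrm{Tr}_SM=0$,*

$$
\mathcal S_T(M)\ge c\sqrt{p/d}\;\|M\|_2 . \tag{2}
$$

*In particular, $\mathcal S_\infty(M)\ge c\|M\|_2$ for every nonresonant spectrum.*

Here $M$ may be chosen with full knowledge of $H$. Some condition on $M$ is necessary: for $d>d_S^2$ there is always a nonzero $M$ which commutes with $H$ and has $\mathrm{Tr}_EM=0$, and it gives no signal.

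The proof has two parts. The condition $\mathrm{Tr}_SM=0$ prevents $M$ from concentrating on a few levels or on weakly coupled pairs of levels. The many remaining terms can then be brought to interfere constructively.

#### 2. Spreading over the energy levels

For a Haar-random orthonormal pair $|a\rangle,|b\rangle$ of system vectors, the operator $\ell=|a\rangle\langle b|$ is traceless, and its distribution is invariant under unitary conjugation. Schur's lemma on the traceless matrices gives

$$
\langle\ell X\ell^\dagger\rangle=\frac{(\mathrm{Tr}X)I-X/d_S}{d_S^2-1}.
$$

By Carathéodory's theorem, this average equals a convex combination over $\nu\le d_S^4+1$ fixed pairs, with weights $\omega_k$. Put $L_k=|a_k\rangle\langle b_k|\otimes I$, $A_k=L_kL_k^\dagger$, $B_k=L_k^\dagger L_k$, and

$$
\Lambda_k(X)=L_kXL_k^\dagger-A_k\,\mathrm{Tr}\{B_kX\}/d_E .
$$

With $\kappa=d_S(d_S^2-1)$, the condition $\mathrm{Tr}_SM=0$ implies

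$$
M=-\kappa\sum_k\omega_k\big[\Lambda_k(M)+A_k\mathrm{Tr}\{B_kM\}/d_E\big]. \tag{3}
$$

Each $\Lambda_k$ has norm at most 2 on Hilbert-Schmidt space. The second term in the bracket has Hilbert-Schmidt norm at most $\|\Delta_0\|_1$.

For a set $\Omega$ of index pairs, let $P_\Omega$ delete all matrix elements outside $\Omega$. For $\eta>0$ define

$$
\Omega_k=\{(i,j):\ i=j\ \text{ or }\ |(A_k)_{ij}|<\eta/\sqrt d\}.
$$

**Lemma 1.** *There are $\eta,\delta>0$, depending only on $d_S$, such that the following holds with probability at least $1-Ce^{-cd}$. For all $k$ and all $R\subset\{1,\dots,d\}$ with $|R|\le\delta d$, the map $P_\Omega\Lambda_kP_\Omega$ with $\Omega=\Omega_k\cup(R\times R)$ has norm at most $1/(2\kappa)$ on Hilbert-Schmidt space.*

The proof is in Appendix B. We work on this event and take $\Omega=(\bigcap_k\Omega_k)\cup(R\times R)$, for which the bound holds for every $k$. Applying $P_\Omega$ to Eq. (3) gives

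$$
\|P_\Omega M\|_2\le\tfrac12\|P_\Omega M\|_2+2\kappa\|M-P_\Omega M\|_2+\kappa\|\Delta_0\|_1 .
$$

Hence, for every $R$ with $|R|\le\delta d$,

$$
\|M\|_2\le(4\kappa+1)\|M-P_\Omega M\|_2+2\kappa\|\Delta_0\|_1 . \tag{4}
$$

#### 3. Constructive interference

The next estimate, also proved in Appendix B, is a moment version of Littlewood's mixed-norm inequality, in the spirit of Ref. [12].

**Lemma 2.** *Let $F(z)=\sum_{ij}B_{ij}z_i\bar z_j$ and $r_i^2=\sum_{j\ne i}|B_{ij}|^2$. Let $R$ consist of $p$ indices with the largest $r_i$. For $z$ uniform on $\mathbb T^d$,*

$$
\big\langle|F|^{2p}\big\rangle^{1/p}\ge\frac p{64e}\sum_{i\notin R}r_i^2 .
$$

We apply it to

$$
F_k(z)=\mathrm{Tr}\{A_kU_zMU_z^\dagger\}=\sum_{ij}M_{ij}(A_k)_{ji}z_i\bar z_j ,
$$

and call the resulting index set $R_k$. Note that $|F_k(z(t))|\le\|\Delta_t\|_1$.

Distinct monomials in $F_k^p$ have frequencies separated by at least $g_p$. For frequencies $\lambda_n$ separated by $g$, the Montgomery-Vaughan inequality [13] states that

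$$
\int_0^T\Big|\sum_nc_ne^{i\lambda_nt}\Big|^2dt\ge\Big(T-\frac{2\pi}g\Big)\sum_n|c_n|^2 .
$$

For $T\ge4\pi/g_p$ it yields $\mathcal S_T(M)^{2p}\ge\frac12\langle|F_k|^{2p}\rangle$. By Lemma 2,

$$
\sum_{i\notin R_k}\sum_{j\ne i}|M_{ij}|^2|(A_k)_{ij}|^2\le\frac{128e}p\,\mathcal S_T(M)^2 . \tag{5}
$$

Suppose first that $p\le\delta d/\nu$, and choose $R=\bigcup_kR_k$. A pair $(i,j)\notin\Omega$ is off-diagonal, has at least one index outside $R$, and satisfies $|(A_k)_{ij}|\ge\eta/\sqrt d$ for some $k$. The summand in Eq. (5) is symmetric in $i$ and $j$, so summing over $k$ gives

$$
\frac{\eta^2}d\|M-P_\Omega M\|_2^2\le\frac{256e\,\nu}p\,\mathcal S_T(M)^2 .
$$

Together with Eq. (4) and $\|\Delta_0\|_1\le\mathcal S_T(M)$, this proves Eq. (2). For larger $p\le d$ we use the result for $p'=\lfloor\delta d/\nu\rfloor$, noting that $g_{p'}\ge g_p$. Bounded values of $d$ are covered by the constant in the probability. This proves Theorem 1. ∎

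#### 4. Waiting times for regular and chaotic systems

Consider the two ensembles of Ref. [3]: independent levels uniform on $[-2,2]$, and the Gaussian unitary ensemble (GUE) with $\langle|H_{ij}|^2\rangle=1/d$.

In both, the density of one unordered level conditioned on the others is at most $d^{3/2}$. For the GUE, this density is the square of a normalized combination of the first $d$ orthonormal Hermite functions $\varphi_k$ with weight $e^{-dx^2/2}$. It is thus at most $\sum_{k<d}\varphi_k^2$, and $\varphi_k^2\le\sqrt{d/2\pi}$ [14]. In particular, both spectra are almost surely nonresonant.

At most $N_p^2$ vectors enter the definition of $g_p$, where

$$
N_p=\binom{d+2p}{2p},\qquad \frac{d^2}2\le N_p\le\Big(\frac{5d}p\Big)^{2p}\quad(1\le p\le d).
$$

A union bound gives $\Pr(g_p<4\pi N_p^{-4})\le8\pi d^{3/2}N_p^{-2}$. Summing over $p$, we find that with probability at least $1-Cd^{-3/2}$, Eq. (2) holds for all $p\le d$ and all admissible $M$ as soon as

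$$
T\ge(5d/p)^{8p}. \tag{6}
$$

For $p=1$, a single Hamiltonian thus achieves the order of magnitude of Eq. (1) for every state, in a time polynomial in $d$. For $p=d$, it achieves a dimension-independent signal by the time $5^{8d}$.

### B. An upper bound for arbitrary Hamiltonians

We now show that no choice of Hamiltonian improves on this. For a unitary $V$ on the environment, let $M_V=(I\otimes V)M(I\otimes V)^\dagger$. This transformation does not change the amount of correlations.

**Theorem 2.** *Let $H$ be any Hamiltonian, $M$ Hermitian with $\mathrm{Tr}_EM=0$, and $V$ Haar distributed. Then*

$$
\big\langle\mathcal S_\infty(M_V)\big\rangle\le C\|M\|_2,\qquad
\big\langle\mathcal S_T(M_V)\big\rangle\le C\sqrt{\frac{\ln(2+dT\|H\|_\infty)}d}\;\|M\|_2 . \tag{7}
$$

*Proof.* We have $\langle M_V\rangle=\mathrm{Tr}_EM\otimes I/d_E=0$ and

$$
\|M_V-M_{V'}\|_1\le2\sqrt{d_S}\,\|M\|_2\|V-V'\|_2 .
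$$

Consider the trilinear form $\mathrm{Tr}\{(a\otimes I)U_xM_VU_{x'}\}$ with $\|a\|_\infty\le1$ and $|x_j|,|x'_j|\le1$. It has mean zero and is $C\|M\|_2$-Lipschitz in $V$. The supremum of its modulus dominates $\mathcal S_\infty(M_V)$, and its arguments have dimension at most $Cd_E$. The first bound follows from Eq. (A3) of Appendix A.

For the second, use a time grid of spacing $1/(d\|H\|_\infty)$. Between grid points, $\Delta_t$ changes in trace norm by at most $2\|M\|_1/d\le2\|M\|_2/\sqrt d$. Apply Eq. (A2) to the $d_S^2$ entries of $\Delta_t$ at each of the at most $1+dT\|H\|_\infty$ grid points. ∎

A dimension-independent guarantee for all states therefore requires $T\|H\|_\infty$ to be exponential in $d$. For bounded $H$, at the times in Eq. (6), the bounds (2) and (7) differ by a factor of at most $C\sqrt{\ln(5d/p)}$. This is a constant when $p$ is proportional to $d$.

### C. The exact constant for a qubit

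Let $J$ be a GUE matrix with $\langle|J_{ij}|^2\rangle=1/d$, and define

$$
\mathcal E(J)=\frac1d\max_{z\in\mathbb T^d}z^\dagger Jz,\qquad \gamma_d=\langle\mathcal E(J)\rangle .
$$

Up to its sign, $\gamma_d$ is the ground-state energy per spin of the mean-field XY spin glass with complex couplings. In Appendix D we show that $\gamma_d$ converges to a limit $\gamma$ with

$$
\pi/2\le\gamma\le\sqrt\pi . \tag{8}
$$

**Theorem 3.** *Let $d_S=2$, let $W$ be Haar distributed, and let the spectrum be nonresonant. Fix a Hermitian $M\ne0$, independent of $W$, with $\mathrm{Tr}_EM=0$. Put $\epsilon=\|M\|_\infty/\|M\|_2$. For every $u>0$, with probability at least $1-2e^{-cdu^2}$,*

$$
\left|\frac{\mathcal S_\infty(M)}{\|M\|_2}-\gamma_d\right|\le C\sqrt{\epsilon\ln(2/\epsilon)}+u . \tag{9}
$$

For a traceless qubit operator, $\|\Delta_t\|_1=\sqrt2\|\Delta_t\|_2$. For small $\epsilon$ the theorem therefore says that

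$$
\sup_t\|\Delta_t\|_2^2\simeq\frac{\gamma^2}2\,\|M\|_2^2 .
$$

The proportionality of Eq. (1) survives without any averaging. The coefficient, about $3/(4d_E)$ there, is replaced by a universal number between $1.23$ and $1.58$. It is the same for regular and chaotic spectra.

The restriction to small $\epsilon$ is needed. An operator of rank two has $\mathcal S_\infty(M)\le\|M\|_1\le\sqrt2\|M\|_2$, and $\sqrt2<\gamma$.

*Proof.* Normalize $\|M\|_2=1$, so that $d^{-1/2}\le\epsilon\le1$. For a unit vector $\mathbf n\in\mathbb R^3$ put

$$
A=\mathbf n\cdot\boldsymbol\sigma\otimes I,\qquad X_z=\mathrm{Tr}\{AU_zMU_z^\dagger\}.
$$

By nonresonance, $\mathcal S_\infty(M)=\max_{\mathbf n}\max_{z\in\mathbb T^d}X_z$. Moreover,

$$
A^2=I,\qquad \mathrm{Tr}A=\mathrm{Tr}M=\mathrm{Tr}\{AM\}=0,\qquad \theta:=\mathrm{Tr}\{MAMA\}\in[-1,1]. \tag{10}
$$

Let $v=(1,\dots,1)^T/\sqrt d$ and $Q=I-vv^\dagger$. Let $h\in\mathbb C^d$ be independent of $J$, with independent centered Gaussian real and imaginary parts of variances $(1+\theta)/2$ and $(1-\theta)/2$. Define

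$$
J_h=QJQ+d^{-1/2}\big(vh^\dagger Q+Qhv^\dagger\big).
$$

This is a GUE matrix modified in the direction $v$, which represents the initial time. Appendices C and D prove the following two statements.

**Lemma 3.** $\ \big|\langle\max_zX_z\rangle-\langle\mathcal E(J_h)\rangle\big|\le C\sqrt{\epsilon\ln(2/\epsilon)}$.

**Lemma 4.** $\ \big|\langle\mathcal E(J_h)\rangle-\gamma_d\big|\le C\sqrt{(\ln d)/d}$ *for all $\theta\in[-1,1]$.*

Both $\max_zX_z$ and $\mathcal S_\infty(M)$ are 4-Lipschitz functions of $W$. Restricting $\mathbf n$ to a $1/d$-net with at most $Cd^2$ points loses at most a factor $1-1/d$. By Eq. (A2), $\langle\mathcal S_\infty(M)\rangle$ then differs from $\max_{\mathbf n}\langle\max_zX_z\rangle$ by at most $C\sqrt{(\ln d)/d}$. Since $\epsilon\ge d^{-1/2}$, the two lemmas give

$$
|\langle\mathcal S_\infty(M)\rangle-\gamma_d|\le C\sqrt{\epsilon\ln(2/\epsilon)} .
$$

The concentration inequality (A1) completes the proof. ∎

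## III. Operational meaning of Hilbert-Schmidt correlation measures

Reference [3] quantifies correlations by $\mathcal D(\rho)=\|\rho-\rho'\|_2$. The choice $\rho'=\rho_S\otimes\rho_E$ measures total correlations. Dephasing $\rho$ in an eigenbasis of $\rho_S$ measures discord. In both cases the two partial traces of $M=\rho-\rho'$ vanish, so all results of Sec. II apply.

Suppose the Hamiltonian may be designed freely, but the basis in which the environment stores the correlations is unknown. For $d_E\ge C$, Theorems 1 and 2 determine the signal that can be guaranteed:

$$
c\,\mathcal D(\rho)\le\sup_H\,\min_V\,\mathcal S_\infty(M_V)\le C\,\mathcal D(\rho). \tag{11}
$$

One generic Hamiltonian attains the lower bound for all $\rho$. Conversely, take any correlation measure which is invariant under unitaries on the environment. If the signal of some fixed Hamiltonian always reaches its value, then that measure is at most $C\mathcal D$.

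The standard objection to $\mathcal D$ is that it changes by a factor $\sqrt{\mathrm{Tr}\,\omega^2}$ when an uncorrelated state $\omega$ is appended to the environment [4]. Equation (11) shows that, in local detection, this factor describes a real loss of guaranteed signal.

As an example, let $\Sigma$ be an environmental observable with $r/2$ eigenvalues $+1$, $r/2$ eigenvalues $-1$, and all others zero. Consider

$$
\rho=\frac1{2r}\Big[\big(I+\tfrac12\sigma_z\big)\otimes\Sigma^2+\tfrac12\sigma_x\otimes\Sigma\Big].
$$

Both choices of $\rho'$ give $M=\sigma_x\otimes\Sigma/(4r)$, with $\|M\|_1=1/2$, $\|M\|_2=(8r)^{-1/2}$ and $\epsilon=(2r)^{-1/2}$. A unitary adapted to this state produces the signal $1/2$ [6]. The root-mean-square signal of Eq. (1) is of order $(rd_E)^{-1/2}$. By Theorem 3, a generic Hamiltonian produces

$$
\mathcal S_\infty(M)=\frac{\gamma+o(1)}{\sqrt{8r}}
$$

in probability as $r\to\infty$, uniformly in $d_E\ge r$.

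## IV. Largest excursion of the purity

Let a qubit start in the maximally mixed state, and apply Theorem 3 to $M=\rho-I/d$. With $\mathcal P(\rho)=\mathrm{Tr}\rho^2$, we have $\|M\|_2^2=\mathcal P(\rho)-1/d$ and $\|\Delta_t\|_2^2=\mathcal P(\rho_S(t))-1/2$. Hence, in probability as $\epsilon\to0$,

$$
\sup_t\mathcal P(\rho_S(t))-\frac12=\Big(\frac{\gamma^2}2+o(1)\Big)\Big(\mathcal P(\rho)-\frac1d\Big).
$$

A large environment suppresses the average deviation from the maximally mixed state [3]. The largest deviation is instead set by the purity of the total state.

## V. Conclusions

For an open system of fixed dimension, the suppression of the local signal by a large environment disappears when the best time is chosen. A single generic Hamiltonian reveals the correlations of every initial state at the level of their Hilbert-Schmidt norm, and no Hamiltonian guarantees more, up to a constant. The price is a waiting time exponential in $d$. This price is unavoidable, so the conclusion of Ref. [3] remains valid on all shorter time scales.

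Three points remain open. The bounds for intermediate times differ by the square root of a logarithm. We have not optimized the dependence on $d_S$. The exact constant is established only for a qubit and small $\epsilon$.

## Appendix A: Concentration on the unitary group

If $\phi$ is a real function on $\mathcal U(n)$ which is $L$-Lipschitz in the Hilbert-Schmidt distance, then [15]

$$
\Pr\big(|\phi-\langle\phi\rangle|>u\big)\le2e^{-cnu^2/L^2}, \tag{A1}
$$

with an absolute constant $c$. For $N$ such functions, real or complex, a union bound gives

$$
\Big\langle\max_k|\phi_k-\langle\phi_k\rangle|\Big\rangle\le CL\sqrt{\ln(2N)/n}. \tag{A2}
$$

Now let $\phi$ also depend real-linearly on each of at most four arguments, taken from normed spaces of real dimension at most $N$. Suppose it is $L$-Lipschitz on $\mathcal U(n)$ whenever these arguments lie in the unit balls. Each ball has a $1/8$-net with at most $17^N$ points, and the supremum of a multilinear form is at most twice its maximum on the nets. The supremum over the unit balls therefore obeys

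$$
\big\langle\sup|\phi-\langle\phi\rangle|\big\rangle\le CL\sqrt{N/n}. \tag{A3}
$$

Below we also use Gaussian concentration, the Sudakov-Fernique inequality and the standard norm bound for Gaussian matrices [16].

## Appendix B: Estimates for the lower bound

### 1. Proof of Lemma 1

Fix $k$ and a small $\delta<1/2$. Set $\eta^2=\delta/(16d_S)$ and $n=d_E$. We may assume that $d$ is large.

*Sparsity.* Condition on the $i$th eigenvector and put $x=(A_k)_{ii}$. Since $A_k$ is a projector, the vector $((A_k)_{ji})_{j\ne i}$ is distributed as $\sqrt{x(1-x)}\,\xi/\|\xi\|$, with $\xi$ a standard complex Gaussian vector in $\mathbb C^{d-1}$. Except with probability $Ce^{-cd}$, we have $x(1-x)\ge1/(4d_S)$ and $\|\xi\|^2\le2d$.

An off-diagonal pair can then lie in $\Omega_k$ only if $|\xi_j|^2<\delta/2$. These events are independent, and each has probability at most $\delta/2$. By Hoeffding's inequality, every row of $\Omega_k$ has at most $\delta d$ elements, except with probability $Ce^{-cd}$. Each symmetric set $\Omega=\Omega_k\cup(R\times R)$ then has at most $2\delta d$ elements in every row and column.

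*Remaining randomness.* Multiply $W$ from the left by a unitary which is Haar distributed on the range of $A_k$ and is the identity on its complement. This preserves the distribution of $W$, the matrices of $A_k$ and $B_k$, and the set $\Omega_k$. Conditionally on $W$, the matrix of $L_k$ becomes $O_1VO_2^\dagger$. Here $V\in\mathcal U(n)$ is Haar distributed and $O_1,O_2$ are fixed $d\times n$ isometries.

Identify matrices with vectors in a tensor product, and let $\Phi$ be the projector onto the maximally entangled vector of $\mathbb C^n\otimes\mathbb C^n$. The norm to be bounded is $\mathcal N(V\otimes\bar V-\Phi)$, where

$$
\mathcal N(X)=\big\|P_\Omega(O_1\otimes\bar O_1)X(O_2\otimes\bar O_2)^\dagger P_\Omega\big\|_\infty .
$$

*Reduction to Gaussian matrices.* We use a comparison argument of Pisier [17]. Let $G=V|G|$ have independent complex Gaussian entries of variance $1/n$. Then $V$ is Haar distributed and independent of $|G|$. Unitary invariance gives

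$$
\big\langle|G|\otimes\overline{|G|}\big\rangle=\Phi+\mu(I-\Phi),\qquad \mu=\frac{\langle(\mathrm{Tr}|G|)^2\rangle-1}{n^2-1}.
$$

From $\langle\mathrm{Tr}|G|^2\rangle=n$, $\langle\mathrm{Tr}|G|^4\rangle=2n$ and Hölder's inequality, we get $\langle\mathrm{Tr}|G|\rangle\ge n/\sqrt2$. Hence $\mu\ge1/3$.

For an independent copy $G'$, the conditional mean of $G\otimes\bar G-G'\otimes\bar G'$ given $V$ is $\mu(V\otimes\bar V-\Phi)$. The same difference equals $G_+\otimes\bar G_-+G_-\otimes\bar G_+$, where $G_\pm=(G\pm G')/\sqrt2$ are independent.

Let $\Gamma,\Gamma'$ be independent $d\times d$ matrices with standard complex Gaussian entries. The matrix $\sqrt n\,O_1G_\pm O_2^\dagger$ is distributed as $O_1O_1^\dagger\Gamma O_2O_2^\dagger$, which is a conditional mean of $\Gamma$. Two applications of Jensen's inequality give

$$
\big\langle\mathcal N(V\otimes\bar V-\Phi)\big\rangle\le\frac6n\langle\|Z\|_\infty\rangle,\qquad Z=P_\Omega(\Gamma\otimes\Gamma')P_\Omega . \tag{B1}
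$$

*Moments.* Put $m=\lceil\sqrt{2\delta}\,d\rceil$. Expand $\langle\mathrm{Tr}(ZZ^\dagger)^m\rangle$ as a sum over $2m$ pairs $(i_s,j_s)\in\Omega$. A Wick pairing $\pi$ of the entries of $\Gamma$ identifies the indices $i_s$ in $b(\pi)$ blocks. A pairing $\pi'$ for $\Gamma'$ identifies the $j_s$ in $b(\pi')$ blocks.

Form the bipartite graph on these blocks with one edge for each $s$. Every connected component has some number $b\ge2$ of vertices. Following a spanning tree, we see that it admits at most $d(2\delta d)^{b-1}\le m^b$ labelings compatible with $\Omega$. Therefore

$$
\big\langle\mathrm{Tr}(ZZ^\dagger)^m\big\rangle\le\Big(\sum_\pi m^{b(\pi)}\Big)^2=\big\langle\mathrm{Tr}(\Gamma_m\Gamma_m^\dagger)^m\big\rangle^2\le m^2(Cm)^{2m},
$$

where $\Gamma_m$ is an $m\times m$ standard Gaussian matrix. Thus $\langle\|Z\|_\infty\rangle\le Cm$. The right-hand side of Eq. (B1) is at most $C\sqrt\delta$, with $C$ independent of $\delta$.

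*All sets $R$.* Choose $\delta$ so small that $C\sqrt\delta\le1/(4\kappa)$. The function $\mathcal N(V\otimes\bar V-\Phi)$ is 2-Lipschitz in $V$. By Eq. (A1), it exceeds $1/(2\kappa)$ with probability at most $2e^{-c_1d}$, where $c_1$ does not depend on $\delta$. There are at most $(e/\delta)^{\delta d}$ sets $R$, which is less than $e^{c_1d/2}$ for small $\delta$. A union bound over $R$ and $k$ proves the lemma. ∎

### 2. Proof of Lemma 2

For a set $\mathcal I$ of indices, let

$$
F_{\mathcal I}=\sum_{i\in\mathcal I}z_ib_i,\qquad b_i=\sum_{j\notin\mathcal I,\ j\ne i}B_{ij}\bar z_j .
$$

This is a Fourier component of $F$ under a common rotation of the phases in $\mathcal I$. Hence $\langle|F|^{2p}\rangle\ge\langle|F_{\mathcal I}|^{2p}\rangle$. The variable $F_{\mathcal I}$ is distributed as $\sum_{i\in\mathcal I}z_i'|b_i|$, with $z'$ an independent copy of $z$.

Now choose $\mathcal I$ uniformly at random. Then $b_i$ is independent of the event $i\in\mathcal I$. We have $\langle|b_i|^2\rangle=r_i^2/2$ and $\langle|b_i|^4\rangle\le2r_i^4$, so Hölder's inequality gives $\beta_i:=\frac12\langle|b_i|\rangle\ge r_i/8$. Jensen's inequality in $\mathcal I$ and $z$ yields

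$$
\langle|F|^{2p}\rangle\ge\Big\langle\Big|\sum_iz_i'\beta_i\Big|^{2p}\Big\rangle\ge p!\sum_{i_1,\dots,i_p\text{ distinct}}\beta_{i_1}^2\cdots\beta_{i_p}^2\ge p!\Big(\frac1{64}\sum_{i\notin R}r_i^2\Big)^p .
$$

The second step keeps only the square-free monomials in Parseval's identity. The last holds because removing fewer than $p$ indices leaves a sum of the $r_i^2$ of at least $\sum_{i\notin R}r_i^2$. Finally, $p!\ge(p/e)^p$. ∎

## Appendix C: Comparison with a Gaussian model

We prove Lemma 3. The argument combines the near-normality of Laplace eigenfunctions [18] with interpolation for maxima [19,20].

For $z\in\mathbb T^d$ put $f=d^{-1}\sum_jz_j$, $y=Qz$ and $Y=U_y$. Then $U_z=fI+Y$ and $\mathrm{Tr}Y=0$. Primed symbols refer to a second point $z'$. By Eq. (10), $X_z=X_z^{(1)}+X_z^{(2)}$ with

$$
X_z^{(1)}=2\,\mathrm{Re}\big[\bar f\,\mathrm{Tr}\{MAY\}\big],\qquad X_z^{(2)}=\mathrm{Tr}\{AYMY^\dagger\}.
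$$

### 1. The covariance

Let $q=d^{-1}\sum_jy_j\bar y_j'$ and $\tilde q=d^{-1}\sum_jy_jy_j'$. The centered Gaussian process $Z_z=z^\dagger J_hz/d$ has covariance $\mathcal C(z,z')/d$, where

$$
\mathcal C(z,z')=|q|^2+2\,\mathrm{Re}(\bar ff'q)+2\theta\,\mathrm{Re}(\bar f\bar f'\tilde q).
$$

We claim that, uniformly in $z$ and $z'$,

$$
d\,\langle X_zX_{z'}\rangle=\mathcal C(z,z')+O(1/d). \tag{C1}
$$

For diagonal matrices $D_1,\dots,D_k$, the Weingarten formula [21,3] expands $\langle\bigotimes_sWD_sW^\dagger\rangle$ in permutation operators, with coefficients

$$
c_\sigma=\sum_{\pi\in S_k}\mathrm{Wg}(\sigma\pi^{-1})\prod_{\text{cycles }\zeta\text{ of }\pi}\mathrm{Tr}\prod_{s\in\zeta}D_s .
$$

Here $\mathrm{Wg}=d^{-k}+O(d^{-k-2})$ at the identity, and $\mathrm{Wg}=O(d^{-k-1})$ elsewhere. Our $D_s$ are bounded and traceless, so only permutations $\pi$ without fixed points contribute. There are three cases.

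- For $k=2$ and traceless $B,B'$, one finds $\langle\mathrm{Tr}\{BY\}\mathrm{Tr}\{B'Y'\}\rangle=\mathrm{Tr}\{BB'\}\,d\tilde q/(d^2-1)$, and likewise with $Y'^\dagger$ and $q$. Thus $d\langle X^{(1)}_zX^{(1)}_{z'}\rangle$ gives the last two terms of $\mathcal C$, up to $O(d^{-2})$.

- For $k=3$, all $c_\sigma$ are $O(d^{-2})$. They multiply products of traces of the three traceless factors $MA$, $A$, $M$. Only single traces survive, and these are at most 1 in modulus. Thus $\langle X_z^{(1)}X_{z'}^{(2)}\rangle=O(d^{-2})$.

- For $k=4$, all $c_\sigma$ are again $O(d^{-2})$. They multiply products of traces of $A,M,A,M$. By Eq. (10) these are at most 1 in modulus, except for $\mathrm{Tr}A^2\,\mathrm{Tr}M^2=d$. That term arises from the permutation pairing $Y$ with $Y'^\dagger$ and $Y^\dagger$ with $Y'$, whose coefficient is $|q|^2/d^2+O(d^{-3})$.

This proves Eq. (C1).

### 2. Integration by parts

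Let $\{K_\alpha\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices. It satisfies

$$
\sum_\alpha K_\alpha BK_\alpha=(\mathrm{Tr}B)I,\qquad \sum_\alpha\mathrm{Tr}\{K_\alpha B\}\mathrm{Tr}\{K_\alpha B'\}=\mathrm{Tr}\{BB'\}. \tag{C2}
$$

Let $\partial_\alpha$ be the derivative along $W\mapsto e^{isK_\alpha}W$, and put $\mathcal L=-\sum_\alpha\partial_\alpha^2$. Invariance of the Haar measure gives $\langle\phi\,\mathcal L\psi\rangle=\sum_\alpha\langle\partial_\alpha\phi\,\partial_\alpha\psi\rangle$.

Since $\partial_\alpha Y=i[K_\alpha,Y]$, we have $\mathcal LY=2dY$. Furthermore,

$$
\sum_\alpha[K_\alpha,Y]M[K_\alpha,Y^\dagger]=\mathrm{Tr}\{MY\}Y^\dagger+\mathrm{Tr}\{MY^\dagger\}Y-\mathrm{Tr}\{YMY^\dagger\}I .
$$

For $\Psi_z=X_z^{(1)}/2+X_z^{(2)}/4$ it follows that

$$
\mathcal L\Psi_z=d\,(X_z+\varrho_z),\qquad \varrho_z=d^{-1}\mathrm{Re}\big[\mathrm{Tr}\{MY\}\mathrm{Tr}\{AY^\dagger\}\big]. \tag{C3}
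$$

The remainder is small. We have $|\varrho_z|\le d^{-1}\sum_{j,l}|M_{jj}||A_{ll}|$, with $\langle M_{jj}^2\rangle\le d^{-2}$ and $\langle A_{ll}^2\rangle\le d^{-1}$. Hence

$$
\big\langle\sup_z|\varrho_z|\big\rangle\le d^{-1/2}\le\epsilon . \tag{C4}
$$

For fixed $z$, the two traces in $\varrho_z$ have mean zero and Lipschitz constants $2$ and $2\sqrt d$. Their fourth moments, bounded by Eq. (A1), give $\langle\varrho_z^2\rangle\le Cd^{-3}$.

Define $\tau(z,z')=\sum_\alpha\partial_\alpha\Psi_z\,\partial_\alpha X_{z'}$. By Eqs. (C1) and (C3),

$$
\langle\tau(z,z')\rangle=d\,\langle(X_z+\varrho_z)X_{z'}\rangle=\mathcal C(z,z')+O(1/d).
$$

By Eq. (C2), $\tau$ is a combination of a bounded number of single traces, with bounded deterministic coefficients. Each trace contains two factors $M$, two factors $A$, and at most four factors $U_x$ with $|x_j|\le2$. Because $M$ occurs twice, each is Lipschitz in $W$ with constant $C\|M\|_2\|M\|_\infty=C\epsilon$. Equation (A3) with $N=2d$ now gives

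$$
\Big\langle\sup_{z,z'}|\tau(z,z')-\mathcal C(z,z')|\Big\rangle\le C\epsilon . \tag{C5}
$$

### 3. Interpolation

Restrict the coordinates of $z$ to the $m$th roots of unity, with $m=\lceil2/\epsilon\rceil$. This changes the mean maxima of $X$ and $Z$ by at most $C/m$. Indeed, both processes are diagonals of sesquilinear forms whose suprema over $|x_j|,|x_j'|\le1$ have bounded mean. For $Z$, this follows from $\langle\|J_h\|_\infty\rangle\le C$. For $X$, apply Eq. (A3) to $\mathrm{Tr}\{AU_xMU_{x'}^\dagger\}$. This form is 4-Lipschitz, and it has mean zero because $\langle U_xMU_{x'}^\dagger\rangle$ is a multiple of $M$.

On this finite set of $m^d$ points define

$$
\phi(X)=\beta^{-1}\ln\sum_ze^{\beta X_z}.
$$

It differs from the maximum by at most $d\ln m/\beta$. Its partial derivatives satisfy $\sum_z|\phi_z|=1$ and $\sum_{z,z'}|\phi_{zz'}|\le2\beta$.

Take $Z$ independent of $W$, and put $\Xi_s=\sqrt s\,X+\sqrt{1-s}\,Z$. Equation (C3) and Gaussian integration by parts give

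$$
\partial_s\langle\phi(\Xi_s)\rangle=\frac1{2d}\sum_{z,z'}\big\langle(\tau-\mathcal C)(z,z')\,\phi_{zz'}(\Xi_s)\big\rangle-\frac1{2\sqrt s}\sum_z\big\langle\varrho_z\,\phi_z(\Xi_s)\big\rangle .
$$

Integrating over $s$ and using Eqs. (C4) and (C5), we obtain

$$
\big|\langle\max_zX_z\rangle-\langle\max_zZ_z\rangle\big|\le C\Big(\frac{\epsilon\beta}d+\frac{d\ln m}\beta+\epsilon\Big).
$$

The choice $\beta=d\sqrt{(\ln m)/\epsilon}$ proves Lemma 3. ∎

## Appendix D: The spin-glass constant

We use two properties of $\mathcal E$. It is invariant under conjugation by diagonal unitaries, and $|\mathcal E(J)-\mathcal E(J')|\le\|J-J'\|_\infty$.

### 1. Proof of Lemma 4

*Lower bound.* The function $\mathcal E(J_h)$ is convex in $h$, so $\langle\mathcal E(J_h)\rangle\ge\langle\mathcal E(QJQ)\rangle$. Select a maximizer $z$ for $J$ by conjugating $J$ with an independent uniform diagonal unitary, maximizing, and transforming back. Then $z$ is uniform on $\mathbb T^d$, so $\langle|f|^2\rangle=1/d$. Since $|y^\dagger Jy-z^\dagger Jz|\le2d|f|\,\|J\|_\infty$, we get

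$$
\langle\mathcal E(QJQ)\rangle\ge\gamma_d-Cd^{-1/2}.
$$

*Upper bound.* By convexity, we may add independent Gaussian noise to $h$ until its real and imaginary parts have variance 1. Then $h$ is distributed as $\xi+\xi'$, with independent standard complex Gaussian vectors $\xi,\xi'$.

The matrix $J_{\xi'}+(v^\dagger Jv)vv^\dagger$ is again GUE. The vector $Q\xi/\sqrt d$ is within mean distance $Cd^{-1/2}$ of a uniform unit vector $w\perp v$. Therefore

$$
\langle\mathcal E(J_h)\rangle\le\langle\mathcal E(J+\lambda\Pi)\rangle+Cd^{-1/2},\qquad \Pi=vw^\dagger+wv^\dagger,\qquad \lambda^2=1-\frac2d .
$$

By diagonal invariance, we may give the entries of $v$ independent uniform phases. We now show that the perturbation $\lambda\Pi$ is negligible, using the second-moment method for spiked matrices [22].

Let $\Theta$ be the density of $J+\lambda\Pi$ relative to the GUE. Write $\Pi=O\sigma_xO^\dagger$ with the $d\times2$ isometry $O=(v,w)$, and let primes denote an independent copy. Gaussian integration and the bound $\mathrm{Tr}\{\Pi\Pi'\}\le\|O^\dagger O'\|_2^2$ give

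$$
\langle\Theta(J)^2\rangle=\big\langle e^{(d-2)\mathrm{Tr}\{\Pi\Pi'\}}\big\rangle\le\big\langle e^{(d-2)(\|O^\dagger v'\|^2+\|O^\dagger w'\|^2)}\big\rangle .
$$

Let $x$ stand either for $v'$, or for $w'$ conditioned on $v'$. The standard bounds for uniform phases and for the sphere give

$$
\langle e^{2\mathrm{Re}\,a^\dagger x}\rangle\le e^{\|a\|^2/(d-1)}\qquad\text{for all }a\in\mathbb C^d .
$$

Linearizing the square with a standard complex Gaussian vector $\zeta\in\mathbb C^2$, we find

$$
\big\langle e^{(d-2)\|O^\dagger x\|^2}\big\rangle\le\big\langle e^{(d-2)\|\zeta\|^2/(d-1)}\big\rangle=(d-1)^2 .
$$

Averaging first over $w'$ and then over $v'$ yields $\langle\Theta^2\rangle\le d^4$.

Gaussian concentration gives $\langle e^{s(\mathcal E(J)-\gamma_d)}\rangle\le e^{s^2/(2d)}$. By the Jensen and Cauchy-Schwarz inequalities,

$$
e^{s[\langle\mathcal E(J+\lambda\Pi)\rangle-\gamma_d]}\le\big\langle\Theta(J)\,e^{s(\mathcal E(J)-\gamma_d)}\big\rangle\le d^2e^{s^2/d}.
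$$

With $s=\sqrt{2d\ln d}$ we obtain $\langle\mathcal E(J+\lambda\Pi)\rangle\le\gamma_d+\sqrt{8(\ln d)/d}$. ∎

### 2. Existence and size of the limit

With $o=z^\dagger z'/d$, the process $z^\dagger Jz$ has mean squared increments $2d(1-|o|^2)$. By convexity of $|o|^2$, these dominate the increments of the sum of two independent models of sizes $d_1+d_2=d$. The Sudakov-Fernique inequality gives

$$
d\gamma_d\ge d_1\gamma_{d_1}+d_2\gamma_{d_2},
$$

as in the argument of Guerra and Toninelli [23]. Hence $\gamma_d\to\gamma=\sup_d\gamma_d$.

The same increments are at most $4d(1-\mathrm{Re}\,o)$, which are those of $2\,\mathrm{Re}\,\xi^\dagger z$ for a standard complex Gaussian vector $\xi$. Therefore $\gamma_d\le2\langle|\xi_1|\rangle=\sqrt\pi$.

Finally, let $\psi$ be the normalized eigenvector of $J$ for the largest eigenvalue $\lambda_1$, and choose $z_j=\psi_j/|\psi_j|$. Given $\psi$ and the eigenvalues, the mean of $J$ is

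$$
\lambda_1\psi\psi^\dagger+\frac{\mathrm{Tr}J-\lambda_1}{d-1}\,(I-\psi\psi^\dagger).
$$

The vector $\psi$ is uniform and independent of the eigenvalues, and $\langle|\psi^\dagger z|^2\rangle=1+(d-1)\pi/4$. Since $\langle\lambda_1\rangle\to2$ and $\langle\mathrm{Tr}J\rangle=0$, we find $\langle z^\dagger Jz\rangle/d\to\pi/2$. This proves Eq. (8).
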